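\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Markov bases of degree two for tests of main effect models for general regular fractional factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact conditional tests for count data from a designed experiment can be carried out by Markov chain Monte Carlo once a Markov basis is known. Aoki showed that square-free degree-$2$ moves suffice for the main effect model of the $2^{p-1}$ design of resolution $p$. We determine, for all $p$ and $q$, the regular $2^{p-q}$ designs for which this conclusion holds. It holds if and only if no subdesign obtained by fixing the levels of some factors has an alias chain $A_1B_1=\cdots=A_mB_m$, free of main effects, with $m$ odd and $A_1\cdots A_m=I$. Every other design requires a move of degree at least four. We describe the minimal Markov bases in the degree-two case, and we also classify the regular designs with more than two levels for which degree two suffices.
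\end{abstract}

\section{Introduction}
Markov bases were introduced by Diaconis and Sturmfels (\cite{DS}) as a means of sampling from discrete conditional distributions. Aoki and Takemura (\cite{AT}) applied them to count data observed on fractional factorial designs. Since a Markov basis can be very hard to compute, it is useful to know when the simplest moves, those of degree two, are enough. See \cite{AHT} for the general theory.

Our starting point is the theorem of Aoki (\cite{Aoki}) that square-free degree-$2$ moves suffice for the main effect model of the $2^{p-1}$ design of resolution $p$. The same toric ideal occurs in phylogenetics, where its generation by quadrics goes back to \cite{SS}. Ohsugi (\cite{Ohsugi}) has recently found a quadratic Gr\"obner basis for it. As further problems, \cite{Aoki} proposes $1/4$ fractions, $1/8$ fractions and models with interactions.

The known extensions to other regular designs go through graphs. Engstr\"om (\cite{Eng}) proved that the cut ideal of a graph is generated by quadrics if and only if the graph has no $K_4$ minor. Aoki, Hibi and Ohsugi (\cite{AHO}) identified cut ideals with the toric ideals of certain regular designs, and thereby settled all designs with at most two defining relations. The toric ideals of arbitrary regular two-level designs are the cycle ideals of binary matroids studied by R\"omer and Saeedi Madani (\cite{RS}). They gave necessary conditions for generation by quadrics and classified the graphic and cographic cases (\cite[Section 7]{RS}). There too the obstruction is $K_4$. Most regular designs, however, do not come from graphs.

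In this paper we give a necessary and sufficient condition that applies to every regular two-level design (Theorem \ref{thm:main}). The graph $K_4$ turns out to be the first member of an infinite sequence of obstructions, none of which can be omitted. The theorem also shows that moves of degree three never complete a Markov basis when those of degree two fail to. Theorem \ref{thm:s} treats every larger prime power number of levels. The operations on designs that we use are suggested by the work of Douthitt and Oxley on induced minors of matroids (\cite{DO1,DO2,DO3}).

Section \ref{sec:mcmc} recalls the testing problem and fixes notation. Section \ref{sec:main} contains the results, their proofs and examples. Section \ref{sec:disc} discusses their scope.

\section{Conditional tests for regular two-level fractional factorial designs}
\label{sec:mcmc}
Consider a regular $2^{p-q}$ design with $k=2^{p-q}$ runs and design matrix $D=(d_{ij})$, where $d_{ij}=\pm1$. We observe independent Poisson counts $\By=(y_1,\ldots,y_k)'$ with means $\mu_i$. The main effect model is
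\[
\log\mu_i=\beta_0+\beta_1d_{i1}+\cdots+\beta_pd_{ip},
\]
and its model matrix is $M=({\bf 1}\ D)$. An exact test conditions on the sufficient statistic $M'\By$. For observed data $\By^o$, the conditional distribution is proportional to $\prod_i1/y_i!$ on the {\it fiber}
\[
{\cal F}(M'\By^o)=\{\By\in\mathbb{N}^k\mid M'\By=M'\By^o\}.
\]
Given a set of steps that connects the fiber, the Metropolis--Hastings algorithm samples from this distribution (\cite{DS,AT}).

We describe the design by its alias structure. The products of factors form the vector space $\mathbb{F}_2^p$, and the defining words form a subspace of dimension $q$. The quotient $V$ is the space of alias classes. Let $e_j\in V$ be the class of the $j$-th factor. After relabelling levels so that one run is $(+1,\ldots,+1)$, the runs are the linear forms $c\in V^*$, and factor $j$ has level $(-1)^{c(e_j)}$ in run $c$. For $\Bx=\{x(c)\}_{c\in V^*}$ put
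\[
\hat x(v)=\sum_{c\in V^*}(-1)^{c(v)}x(c),\qquad v\in V .
\]
Then $M'\Bx=(\hat x(0),\hat x(e_1),\ldots,\hat x(e_p))'$. Hence the fibers depend only on the set $E=\{e_1,\ldots,e_p\}\setminus\{0\}$.

From now on, a {\it design} means a finite set $E$ of nonzero vectors over $\mathbb{F}_2$, and $V=\spn{E}$ is its linear span. The empty design has one run. We regard a nonnegative vector $\Bx$ as a multiset of $|\Bx|=\hat x(0)$ runs.

\section{Markov bases of degree two for the main effect models of regular designs}
\label{sec:main}

\subsection{Moves, slices and odd chains}
A {\it move} is a vector $\Bz\in\mathbb{Z}^k$ with $M'\Bz={\bf 0}$, and its {\it degree} is the sum of its positive entries. A finite set of moves is a {\it Markov basis} if any two elements of any fiber can be joined, inside the fiber, by adding and subtracting these moves. It is {\it minimal} if no proper subset has this property.

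A {\it swap} replaces two runs $c,d$ of a multiset by runs $c',d'$ such that $\{c(e),d(e)\}=\{c'(e),d'(e)\}$ as multisets for every $e\in E$. In particular $c+d=c'+d'$. If $c=d$, or if the two pairs share a run, the pairs coincide. Thus there are no moves of degree one, every move of degree two is square-free, and these moves are the nontrivial swaps. We call $E$ {\it quadratic} if swaps connect all its fibers. This includes the designs with no nonzero moves.

For $F\subseteq E$, the runs in which all factors of $F$ are at level $+1$ form a regular design. It is given by the set $E/F$ of nonzero images of the elements of $E$ in $V/\spn F$. We call it a {\it slice} of $E$; the choice $F=\emptyset$ gives $E$ itself. Fixing $F$ at other compatible levels gives the same design up to relabelling. A {\it flat} of $E$ is a design $E\cap U$, where $U$ is a subspace of $V$. A slice of a slice is a slice, and a slice of a flat is a flat of a slice. In matroid theory, flats of slices are called induced minors.

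\begin{definition}
An {\it odd chain} of length $m$ in $E$ consists of $2m$ distinct elements $a_1,b_1,\ldots,a_m,b_m$ of $E$, with $m$ odd, such that
\[
a_1+b_1=\cdots=a_m+b_m=t\notin E,\qquad a_1+\cdots+a_m=0 .
\]
\end{definition}

In the usual notation, the interactions $A_1B_1=\cdots=A_mB_m$ are aliased with each other but with no main effect, and $A_1\cdots A_m=I$. Necessarily $m\geq3$.

\begin{example}\label{ex:k4}
The $2^{6-3}_{\rm III}$ design $ABD=ACE=BCF=I$ has the odd chain $FA=EB=DC$ with $FED=I$. Its factors are six of the seven nonzero vectors of $\mathbb{F}_2^3$, and they form the cycle matroid $M(K_4)$. In general, a design has an odd chain of length three if and only if some three-dimensional subspace contains exactly six of its elements.
\end{example}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For the main effect model of a regular two-level design $E$, the following are equivalent.
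\begin{enumerate}
\item[(a)] There is a minimal Markov basis consisting of square-free degree-$2$ moves.
\item[(b)] The moves of degree at most three form a Markov basis.
\item[(c)] No slice of $E$ has an odd chain.
\end{enumerate}
\end{theorem}

An odd chain of length $m$ spans a space of dimension at most $m$, so it carries at least $m$ independent defining words. A slice of a $2^{p-q}$ design has at most $q$ of them. Hence (c) is automatic for $q\leq2$, which recovers the results of \cite{Aoki} and \cite{AHO}.

The proof needs some more notation. A {\it cover} of $E$ is a pair $(U,U')$ of subspaces of $V$ with $E\subseteq U\cup U'$. Its {\it separator} is $U\cap U'$, and its {\it order} is
\[
\dim(U\cap U')=\dim U+\dim U'-\dim V .
\]
A cover is a {\it separation} if $U\neq V$ and $U'\neq V$. A {\it clique} is a subspace $W$ with $W\setminus\{0\}\subseteq E$; the zero subspace is a clique. Since a vector space is not a union of two proper subspaces, every clique lies in one side of every cover. For $t\neq0$ put
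\[
N_t=N_t(E)=\{e\in E\mid e+t\in E\}.
\]
Finally, $E$ is {\it admissible} if no slice of $E$ has an odd chain of length three. An odd chain of a flat is an odd chain of the whole design. Therefore both admissibility and condition (c) pass to slices and to flats.

For a given $t\ne0$ and $j=0,1$, let $\Bx^j$ be the part of $\Bx$ on the runs with $c(t)=j$. Then
\begin{equation}\label{eq:layer}
\widehat{x^j}(v)=\tfrac12\bigl(\hat x(v)+(-1)^j\hat x(v+t)\bigr).
\end{equation}

We first show that odd chains are obstructions.

\begin{lemma}\label{lem:nec}
If a slice of $E$ has an odd chain, then every Markov basis for $E$ contains a move of degree at least four.
\end{lemma}
\begin{proof}
If $\Bx$ is supported on the runs of a slice, so is every element of its fiber. Thus the fibers of a slice are fibers of $E$, and we may assume that $E$ itself has an odd chain. Since $t\notin E\cup\{0\}$, the indicator vectors of $\{c\mid c(t)=0\}$ and $\{c\mid c(t)=1\}$ lie in one fiber. So it suffices to show that $|\Bx^0|=|\By^0|$ whenever $\Bx,\By$ lie in a common fiber and $|\Bx|\leq3$.

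By (\ref{eq:layer}), $\widehat{x^j}(a_i)=\widehat{y^j}(a_i)$ for all $i,j$. In particular $|\Bx^j|\equiv|\By^j|\pmod2$. If $|\Bx^0|\neq|\By^0|$, we may assume $|\Bx^0|=|\By^0|+2$ and $|\By^1|=|\Bx^1|+2$. Then $|\By^0|+|\Bx^1|\leq1$, and by symmetry we may assume that $\By^0$ is empty. Now $\Bx^0$ consists of two runs $c,d$ with $c(a_i)\neq d(a_i)$ for all $i$. As $m$ is odd, $(c+d)(a_1+\cdots+a_m)=1$. This contradicts $a_1+\cdots+a_m=0$.
\end{proof}

The next three lemmas construct quadratic designs. The first is an instance of the toric fiber product of \cite{Sul}. The second adapts the argument used for series-parallel graphs in \cite{Eng}; see also \cite{EKS}.

\begin{lemma}\label{lem:clique}
Let $(U_1,U_2)$ be a separation of $E$ whose separator $W$ is a clique. If $E_1=E\cap U_1$ and $E_2=E\cap U_2$ are quadratic, so is $E$.
\end{lemma}
\begin{proof}
We have $U_i=\spn{E_i}+W=\spn{E_i}$, so a run of $E$ is a pair of runs of $E_1$ and $E_2$ that agree on $W$. Write $\Bx_i$ for the multiset of restrictions to $U_i$ of the runs in $\Bx$.

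In a swap $\{c,d\}\to\{c',d'\}$ of $E_1$, the kernels of $c'-c$ and $c'-d$ cover $W$, so one of them contains $W$. After renaming, $c'=c$ and $d'=d$ on $W$. Hence a swap on $\Bx_1$ lifts to a swap on $\Bx$ that leaves $\Bx_2$ unchanged. The same holds with the indices exchanged.

Given $\Bx,\By$ in one fiber, we can therefore reach $\Bx_1=\By_1$ and $\Bx_2=\By_2$ by swaps. Then $\Bx$ and $\By$ differ only in how runs with equal restrictions to $W$ are matched. Two such matchings differ by transpositions, and each transposition is a swap.
\end{proof}

\begin{lemma}\label{lem:two}
Let $(U_1,U_2)$ be a separation of $E$ with separator $\{0,f\}$, where $f\notin E\cup\{0\}$. Suppose that $E_i=E\cap U_i$ spans $U_i$ and that $E_i$ and $E_i\cup\{f\}$ are quadratic for $i=1,2$. Then $E$ is quadratic.
\end{lemma}
\begin{proof}
Let $h$ count the runs with $c(f)=1$ in a multiset, and let $\Bx,\By$ lie in one fiber of $E$. By Lemma \ref{lem:clique}, $E\cup\{f\}$ is quadratic. So $\Bx$ and $\By$ are joined by swaps if $h(\Bx)=h(\By)$.

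Suppose $h(\Bx)<h(\By)$, and join $\Bx_i$ to $\By_i$ by swaps of $E_i$. Because $c+d=c'+d'$, each swap changes $h$ by $0$ or $\pm2$. Thus $h(\By)-h(\Bx)$ is even. Moreover, the path contains a multiset $\Bx_i^*$ with $h(\Bx_i^*)=h(\Bx)$ at which two runs with $c(f)=0$ are replaced by two runs with $c(f)=1$.

Match the runs of $\Bx_1^*$ and $\Bx_2^*$ according to their values at $f$, so that the two distinguished pairs are matched with each other. The result $\Bx^*$ lies in the fiber of $\Bx$ and has the same value of $h$, so it is joined to $\Bx$. Performing the two swaps together is a swap of $E$ that raises $h$ by two. Repeating this, we reach $h(\By)$.
\end{proof}

Let $E_0$ be a design with span $H$, and let $V=H\oplus\spn t$. If $E_0\neq\emptyset$, the design $E_0\cup(E_0+t)$ is the {\it double} of $E_0$ (\cite{CC}). For any $E_0$, the design $E_0\cup(E_0+t)\cup\{t\}$ is the {\it cone} over $E_0$. We call $E_0$ {\it even} if all its defining words have even length.

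\begin{lemma}\label{lem:cone}
The cone over a quadratic design is quadratic. The double of an even quadratic design is quadratic.
\end{lemma}
\begin{proof}
Write a run as $(c,j)$, where $c\in H^*$ and $j$ is the value at $t$. Regard the layers $\Bx^0,\Bx^1$ as multisets of runs of $E_0$. A swap of $E_0$ within one layer is a swap of the new design. Let $\Bx,\By$ lie in one fiber. By (\ref{eq:layer}), $\widehat{x^j}(e)=\widehat{y^j}(e)$ for $e\in E_0$. For the cone we also have $|\Bx^j|=|\By^j|$, and the layers can be treated separately.

For the double we have $|\Bx^j|\equiv|\By^j|\pmod 2$, say $|\Bx^0|-|\By^0|=|\By^1|-|\Bx^1|=2l\geq0$. As $E_0$ is even, there is $\iota\in H^*$ with $\iota(e)=1$ for all $e\in E_0$. Let $\Bz$ consist of $l$ copies of the pair $\{0,\iota\}$, so that $\hat z(e)=0$ on $E_0$. Then $\Bx^0$ and $\By^0+\Bz$ lie in one fiber of $E_0$, and so do $\Bx^1+\Bz$ and $\By^1$. First change layer $0$ into $\By^0+\Bz$. Next carry $\Bz$ to layer $1$ by $l$ swaps
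\[
\{(0,0),(\iota,0)\}\to\{(0,1),(\iota,1)\}.
\]
Finally change layer $1$ into $\By^1$.
\end{proof}

To apply these lemmas we need the following auxiliary decomposition, which is proved in Section \ref{sec:dec}. The idea that gluing along cliques, cones and doubles should describe the binary matroids with no $M(K_4)$ induced minor is due to Douthitt and Oxley (\cite[Conjecture 1.6]{DO3}).

\begin{proposition}\label{prop:dec}
A nonempty admissible design $E$ has a separation whose separator is a clique, or has a separation of order one, or satisfies $E\setminus\{t\}=N_t$ for some nonzero $t\in V$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{lem:nec}. Assume (c). We show that $E$ is quadratic by induction on $\dim V$; discarding redundant swaps then gives (a). The empty design is quadratic. Otherwise we apply Proposition \ref{prop:dec}.

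If some separation has a clique as its separator, the two sides are flats of smaller dimension, and Lemma \ref{lem:clique} applies. So assume that there is no such separation. In particular there is none of order zero.

Suppose that $(U_1,U_2)$ is a separation of order one with separator $\{0,f\}$. Then $f\notin E$. The flat $E_i=E\cap U_i$ spans $U_i$, since otherwise $(\spn{E_1},\spn{E_2})$ would have order zero. Choose a smallest subset of $E_2$ with sum $f$, and remove one element to obtain a set $F$. Then $f\notin\spn F$, so $U_1$ embeds in $V/\spn F$. An element of $E_2$ in $U_1+\spn F$ is congruent to $0$ or $f$ modulo $\spn F$, and the removed element is congruent to $f$. Hence $E_1\cup\{f\}$ is a flat of $E/F$. Likewise $E_2\cup\{f\}$ is a flat of a slice. All four designs in Lemma \ref{lem:two} are therefore quadratic by induction, and so is $E$.

It remains to treat $E\setminus\{t\}=N_t$. Choose a hyperplane $H$ with $t\notin H$. The flat $E_0=E\cap H$ is quadratic by induction, and $E$ is its cone or its double according as $t\in E$ or $t\notin E$. In the second case $E_0$ is even, because a word $a_1+\cdots+a_m=0$ of odd length would give an odd chain with $b_i=a_i+t$. Lemma \ref{lem:cone} completes the proof.
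\end{proof}

For more than two levels the answer is simpler. Let $s\geq3$ be a prime power. A regular $s^{p-q}$ design is given by a spanning set $E$ of points in the projective space of an $\mathbb{F}_s$-vector space $V$. Factor $j$ has level $c(e_j)$ in run $c\in V^*$, and the sufficient statistic of the main effect model consists of the totals at each level of each factor. Swaps, slices, flats and cliques are defined as before. The design is {\it saturated} if $E$ consists of all points.

\begin{theorem}\label{thm:s}
For $s\geq3$, a regular $s^{p-q}$ design is quadratic if and only if it is obtained from saturated designs by repeated gluing along cliques as in Lemma \ref{lem:clique}.
\end{theorem}
\begin{proof}
For a saturated design the sufficient statistic determines the Fourier transform of $\Bx$, so there are no nonzero moves. The proof of Lemma \ref{lem:clique} is valid over $\mathbb{F}_s$. This proves sufficiency.

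The designs so obtained are the $GF(s)$-chordal matroids of \cite{DO1}. By \cite[Theorem 3.5]{DO2}, every other design has a slice with a flat $X$ consisting either of $n$ collinear points, $3\leq n\leq s$, or of $s+2$ coplanar points no three of which are collinear. Pass to this slice and put $U=\spn X$. In both cases $X$ is not covered by two proper subspaces of $U$, and some point $t$ of $U$ is not in the design.

In a swap, the kernels of $c'-c$ and $c'-d$ cover $X$, so one of them contains $U$. Thus swaps preserve the multiset of restrictions to $U$. The indicator vectors of $\{c\mid c(t)=0\}$ and $\{c\mid c(t)=1\}$ lie in one fiber, but they cannot be joined by swaps.
\end{proof}

\subsection{Proof of the decomposition}\label{sec:dec}
We return to $\mathbb{F}_2$. A {\it line} of $E$ is a set of three elements with sum zero. For $t\in E$ write $N[t]=N_t\cup\{t\}$. A bar denotes the image in a slice. We call $E$ {\it $3$-connected} if it has no separation of order at most one. For such a design,
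\begin{equation}\label{eq:cover}
\mbox{every cover $(U,U')$ with $\dim U,\dim U'\geq2$ has order at least two.}
\end{equation}

\begin{lemma}\label{lem:flat}
Let $E$ be admissible and $t\neq0$. If $g\in E\cap\spn{N_t}$ and $g\notin N_t\cup\{t\}$, then $N_t+g=N_t$ and $t\notin E$.
\end{lemma}
\begin{proof}
We use induction on $\dim V$. We have $g+t\notin E\cup\{0\}$, so $e,g,t$ are linearly independent for every $e\in N_t$.

Suppose that $e+g+t\notin E$ for some $e\in N_t$. Then $\bar g$ and $\bar t=\overline{e+t}$ are distinct elements of $E/e$ whose sum is not in $E/e$. The image of $N_t$ lies in $N_{\bar t}(E/e)\cup\{0,\bar t\}$, and its span contains $\bar g$. So $N_{\bar t}(E/e)$ is nonempty, and its span contains $\bar t$ and $\bar g$. The induction hypothesis gives $\bar t\notin E/e$, a contradiction.

Thus $e+g+t\in E$ for all $e\in N_t$. Applying this also to $e+t$ gives $N_t+g=N_t$. For $e\in N_t$, the space $\spn{e,g,t}$ now contains the five elements $g,e,e+t,e+g,e+g+t$ of $E$, while $g+t\notin E$. Admissibility forces $t\notin E$.
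\end{proof}

In the next lemma we consider two situations.
\begin{enumerate}
\item[(I)] $t\in E$. We put $K=\{0,t\}$.
\item[(II)] $E$ has no line and $N_t\neq\emptyset$. We put $K=\{v\in V\mid N_t+v=N_t\}$. Here $K\cap E=\emptyset$.
\end{enumerate}
Let $S=\spn{N_t\cup\{t\}}$ and $P=N_t\cup K$. Then $t\in K\subseteq S$ and $P+K=P$. For admissible $E$, Lemma \ref{lem:flat} shows that $E\cap S$ equals $N[t]$ in (I) and $N_t$ in (II).

A {\it circuit} will mean a minimal nonempty subset of $E\setminus S$ whose sum lies in $S$. Every subset with sum in $S$ is a disjoint union of circuits. A set is {\it connected} if any two of its elements lie in a circuit contained in it. By elementary matroid theory (\cite[Chapter 4]{Oxley}), two connected sets that meet have a connected union, and the maximal connected sets $A_1,\ldots,A_l$, called {\it components}, satisfy
\begin{equation}\label{eq:comp}
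V/S=\bigoplus_i\,(\spn{A_i}+S)/S .
\end{equation}
For $A\subseteq E\setminus S$, the space $W_A=\spn A\cap S$ is spanned by the sums of the circuits in $A$. If $A$ is a component with $W_A\neq S$, then $(\spn A,\spn{E\setminus A})$ is a separation with separator $W_A$.

\begin{lemma}\label{lem:att}
Let $E$ be admissible. In situations (I) and (II), $W_A\subseteq P$ for every component $A$.
\end{lemma}
\begin{proof}
{\it Step 1. The sum of every circuit lies in $P$.} (In situation (I) this is Brylawski's short-circuit property of a modular flat \cite{Bry}.)

Otherwise take a smallest circuit with sum $w\notin P$. Remove one element to obtain a set $F$, and let $\sigma\notin S$ be the sum of $F$. As $S\cap\spn F=0$, we identify $S$ with its image in $V/\spn F$. Then $w\in E/F$.

Let $v\in S\setminus P$ belong to $E/F$. Then $b=v+\sum_{e\in F'}e\in E$ for some $F'\subseteq F$. Here $F'\neq\emptyset$ because $E\cap S\subseteq P$. So $F'\cup\{b\}$ is a circuit with sum $v$, and minimality gives $F'=F$. Thus $v+\sigma\in E$. If also $v+t\in E/F$, the same argument gives $v+t+\sigma\in E$, and then $v+\sigma\in N_t\subseteq S$, which is false. We conclude that
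\[
N_t(E/F)\cap S\subseteq P .
\]
Since $S\neq P$, the set $N_t$ is nonempty and spans $S$. Lemma \ref{lem:flat} therefore applies to $E/F$ with $g=w$. It gives $t\notin E/F$, so we are in situation (II), and $N_t+w\subseteq N_t(E/F)\cap S\subseteq P$. The set $N_t+w$ misses $K$, since $w\notin N_t+K$. Hence $N_t+w=N_t$ and $w\in K$, a contradiction.

{\it Step 2. If $v_1,v_2,v_3$ and their pairwise sums lie in $P$, then $v_1+v_2+v_3\in P$.}

This is clear if the $v_i$ are linearly dependent. Otherwise, in (I) it follows from admissibility, since $P=(E\cap S)\cup\{0\}$. In (II) the three pairwise sums cannot all lie in $E$. So one of them lies in $K$, and we use $P+K=P$.

{\it Step 3.} Choose a maximal connected $A'\subseteq A$ with $W_{A'}\subseteq P$. It is nonempty, since a single element qualifies. Suppose $A'\neq A$. Among the circuits meeting both $A'$ and $A\setminus A'$, choose $C$ with $C\setminus A'$ minimal. Let $w$ be its sum and let $a\in C\setminus A'$. The set $A''=A'\cup C$ is connected. A circuit in $A''$ cannot be a proper subset of $C$, so it meets $A'$. By minimality it lies in $A'$ or contains $C\setminus A'$. It follows that
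\[
W_{A''}=W_{A'}\cup(w+W_{A'}).
\]
By Step 1, every circuit of $A''$ through $a$ has its sum in $Q=P\cap(w+W_{A'})$. By Step 2, $Q$ is a coset of a subspace $W_0$ of $W_{A'}$.

We now use a standard argument on binary matroids. Let $C_0\subseteq A'$ be a circuit. Choose a circuit $C_1\subseteq A''$ through $a$ that meets $C_0$, with $C_1\setminus C_0$ minimal. Write $C_0\triangle C_1$ as a disjoint union of circuits, and let $C_2$ be the one through $a$. It meets $C_0$, as it is not a proper subset of $C_1$. So it contains $C_1\setminus C_0$. Any other circuit of the union would be a proper subset of $C_0$. Hence $C_0=C_1\triangle C_2$, and the sum of $C_0$ lies in $Q+Q=W_0$.

Therefore $W_0=W_{A'}$ and $W_{A''}\subseteq P$. This contradicts the maximality of $A'$.
\end{proof}

\begin{lemma}\label{lem:nbr}
Let $E$ be admissible and $t\in E$.
\begin{enumerate}
\item If $N[t]\neq E$ and $N[t]\cup\{0\}$ is not a subspace, then $E$ has a separation whose separator is a clique.
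\item If $E$ is $3$-connected, so is $N[t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:att}, each $W_{A_i}$ is a clique. In part 1 there is a component and $S$ is not a clique, so $W_{A_1}\neq S$ is the required separator.

For part 2, let $(Y,Y')$ be a separation of $N[t]$. Add each $\spn{A_i}$ to one side that contains $W_{A_i}$. By (\ref{eq:comp}), the resulting cover $(U,U')$ of $E$ satisfies $U\cap S=Y$, $U'\cap S=Y'$ and $U\cap U'=Y\cap Y'$. It is thus a separation of the same order.
\end{proof}

The next lemma does not need admissibility. Its proof uses the usual uncrossing technique of matroid connectivity theory.

\begin{lemma}\label{lem:conn}
Let $E$ be $3$-connected.
\begin{enumerate}
\item If $(U,U')$ is a separation with separator $L$, then $(E\cap U)\cup(L\setminus\{0\})$ spans $U$ and is $3$-connected.
\item If $W\neq V$ is a clique with $\dim W\neq1$, then $E/a$ is $3$-connected for some $a\in E\setminus W$.
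\end{enumerate}
\end{lemma}
\begin{proof}
1. From $V=\spn{E\cap U}+U'$ we get $U=\spn{E\cap U}+L$. In a separation $(Y,Y')$ of the new design, the clique $L$ lies in one side, say $Y'$. Then $(Y,Y'+U')$ is a separation of $E$ with the same separator.

2. Suppose not. Then every element of $E\setminus W$ lies in the separator of a separation of order two. In any separation $(U,U')$ of order two, both sides have dimension at least three. Moreover $E\setminus U'$ spans $U$, since otherwise $(\spn{E\setminus U'},U')$ has smaller order. Similarly $E\setminus U$ spans $U'$.

Call such a separation {\it good} if $W\subseteq U'$ and its separator meets $E$. Choose a good one with $\dim U$ smallest, and put $L=U\cap U'$.

Assume first that $\dim U\geq4$. Take $b\in E\setminus U'$ and a separation $(Y,Y')$ of order two with $b\in Y\cap Y'$. We claim that
\begin{equation}\label{eq:cross}
\dim(U'\cap Y')\geq2\quad\Longrightarrow\quad\dim(U\cap Y)\leq2 .
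\end{equation}
The orders of the covers $(U\cap Y,U'+Y')$ and $(U+Y,U'\cap Y')$ add up to four. The second is at least two by (\ref{eq:cover}), so the first is at most two. If $U'+Y'\neq V$, the first cover is a good separation. Its second side properly contains $U'$, so its first side is smaller than $U$, which is impossible. Hence $U'+Y'=V$, and (\ref{eq:cross}) follows. The claim also holds with $Y$ and $Y'$ exchanged.

Now $U=(U\cap Y)+(U\cap Y')$, and both summands contain $b$. So we may assume $\dim(U\cap Y')\geq3$. The claim gives $\dim(U'\cap Y)\leq1$. As $U'=(U'\cap Y)+(U'\cap Y')$, we get $\dim(U'\cap Y')\geq2$, and then $\dim(U\cap Y)\leq2$. Thus $Y=(U\cap Y)+(U'\cap Y)$ has dimension three. If $W\subseteq Y$, then $W\subseteq U'\cap Y$ forces $W=0$. So $W\subseteq Y'$ in all cases, and $(Y,Y')$ contradicts the choice of $U$.

Therefore $\dim U=3$, and $E$ contains at least three of the four vectors of $U\setminus L$. For $a\in E\cap L$, three of them can be written $e$, $e+a$ and $b$. Under $V/\spn b\cong U'$, the elements $a,e,e+a$ map onto $L\setminus\{0\}$. Hence $E/b\cong(E\cap U')\cup(L\setminus\{0\})$, which is $3$-connected by part 1. Since $b\notin W$, this is a contradiction.
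\end{proof}

\begin{lemma}\label{lem:line}
Let $E$ be admissible and $3$-connected.
\begin{enumerate}
\item If $W\neq V$ is a clique with $\dim W\geq2$, then two distinct elements of $E\setminus W$ have their sum in $W$.
\item If $N[t]\cup\{0\}$ is a subspace for every $t\in E$, then $E=V\setminus\{0\}$ or $E$ has no line.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take a counterexample with $\dim V$ smallest. If $W$ is a hyperplane, then $E\setminus W$ is a single element, which gives a separation of order zero. So $W$ has codimension at least two. By Lemma \ref{lem:conn}, choose $a\in E\setminus W$ with $E/a$ $3$-connected. By minimality there is $w\in W\setminus\{0\}$ such that $B=N_{\bar w}(E/a)\setminus\overline W$ is nonempty.

The design $N[\bar w]=B\cup(\overline W\setminus\{0\})$ is $3$-connected by Lemma \ref{lem:nbr}. Applying (\ref{eq:cover}) to its cover $(\overline W,\spn B)$, we find $g\in W\setminus\{0,w\}$ with $\bar g\in\spn B$.

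Put $t=a+w$, so that $a\in N_t$. If $b\in E$ and $\bar b\in B$, then $b+w\in E$ or $b+t\in E$. The first is excluded in a counterexample, so $b\in N_t$. Hence $g\in\spn{N_t}$. Also $g\neq t$, and $g+t=a+(w+g)\notin E$. Lemma \ref{lem:flat} now gives $a+g\in E$, a contradiction.

2. Suppose that $t$ lies on a line and that $W=N[t]\cup\{0\}\neq V$. By part 1 there are $w\in W\setminus\{0\}$ and $a\in N_w\setminus W$. The subspace $N[w]\cup\{0\}$ contains $a$ and $t$. So $a+t\in E$ and $a\in W$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:noline}
Let $E$ be admissible and $3$-connected, with no line and with $\dim V\geq2$. Then $E=N_t$ for some $t\neq0$.
\end{lemma}
\begin{proof}
Take a counterexample with $\dim V$ smallest. By Lemma \ref{lem:flat}, $N_t=E\cap\spn{N_t}$ for every $t\neq0$.

{\it Step 1. Every nonempty $N_t$ is a coset of a subspace.}

It suffices to treat the $N_t$ that are maximal under inclusion, since the others are their intersections with subspaces. We use situation (II). As $N_t\neq E$, there is a component $A$. Put $U=\spn A$ and $W=W_A$. By Lemma \ref{lem:att}, $W+K\subseteq N_t\cup K$. Since $E$ has no line, $K$ has codimension at most one in $W+K$.

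Suppose that $N_t$ is not a single coset of $K$. Then there is $g\in N_t\setminus(W+K)$. So $W\neq S$ is the separator of a separation, and $\dim W\geq2$. By Lemma \ref{lem:conn}, the design $E_1=A\cup(W\setminus\{0\})$ is $3$-connected.

We check that $E_1$ is a flat of $E/g$. Since $g\notin U$, the space $U$ embeds in $V/\spn g$. A nonzero $u\in U$ belongs to $E/g$ exactly when $u\in E$ or $u+g\in E$. This holds for all nonzero $u\in W\subseteq N_t\cup K$. For $u\in U\setminus W$ we have $u+g\notin E$, since otherwise (\ref{eq:comp}) gives $u+g\in A$ and $g\in U$. Thus $(E/g)\cap U=E_1$, and $E_1$ is admissible.

By Lemma \ref{lem:line}, there are $a\in A$ and $w\in W\setminus\{0\}$ with $a+w\in A$. Since $E$ has no line, $w\notin E$, so $w\in K$. Then $N_w\supseteq N_t\cup\{a\}$, contradicting maximality.

{\it Step 2.} By Lemma \ref{lem:conn} with $W=0$, choose $a\in E$ with $E/a$ $3$-connected. Let $w\in E\setminus\{a\}$. Because $E$ has no line, an element of $E$ has its image in $N[\bar w]\cup\{0\}$ exactly when it lies in $N_{a+w}$. The latter set is a coset containing $a$, so $N[\bar w]\cup\{0\}$ is a subspace. It does not contain all of $E/a$, since $N_{a+w}\neq E$. By Lemma \ref{lem:line}, $E/a$ has no line, and its span has dimension at least two.

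By minimality, $E/a=N_{\bar t}(E/a)$ for some $\bar t\neq0$. Then $t,t+a\notin E\cup\{0\}$ and
\[
E\setminus\{a\}=X\cup X',\qquad X=N_t,\quad X'=N_{t+a}.
\]
The flats $X$ and $X'$ are disjoint, as a common element $e$ would give the line $\{a,e+t,e+t+a\}$. Neither spans $a$, so both are nonempty; otherwise $E$ has a separation of order zero.

By Step 1 they are cosets of subspaces $K$ and $K'$. Thus $\spn X=X\cup K$ and $\spn{X'}=X'\cup K'$, and these spaces meet in $K\cap K'$. Note that $a=t+(t+a)\in\spn{X\cup X'}$. A nonzero $v\in K\cap K'$ would give a flat $N_v\supseteq X\cup X'$, hence $N_v=E$. So $V=\spn X\oplus\spn{X'}$, and both summands have dimension at least two. Now $(\spn{X\cup\{a\}},\spn{X'})$ is a separation of order one, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Suppose that $E$ has no separation of either kind and that $N[t]\neq E$ for all $t\in E$. Then $E$ is $3$-connected and $E\neq V\setminus\{0\}$, so $\dim V\geq2$. By Lemma \ref{lem:nbr}, every $N[t]\cup\{0\}$ is a subspace. By Lemma \ref{lem:line}, $E$ has no line. Lemma \ref{lem:noline} gives $E=N_t$ for some $t$.
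\end{proof}

\subsection{Structure of the quadratic designs and their minimal Markov bases}
The proof of Theorem \ref{thm:main} also gives a constructive description.

\begin{corollary}
The quadratic two-level designs are exactly those obtained from the empty design by the constructions of Lemmas \ref{lem:clique}, \ref{lem:two} and \ref{lem:cone}.
\end{corollary}

For $1/8$ fractions the criterion can be read off from the defining relation. Fix three independent defining words. The {\it pattern} of a factor is the vector in $\mathbb{F}_2^3$ recording which of these words contain it.

\begin{corollary}\label{cor:eighth}
A regular $2^{p-3}$ design is quadratic if and only if at most five distinct nonzero patterns occur.
\end{corollary}
\begin{proof}
The defining words of a slice are obtained by deleting the fixed factors from the defining words. If six factors have distinct nonzero patterns, fix all the others. Up to a change of generating words, the slice is the design of Example \ref{ex:k4}.

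Conversely, an odd chain in a slice must have length three. Six factors representing it carry three independent words, and these generate all the words of the slice. So their patterns are those of Example \ref{ex:k4} up to a change of basis, and are distinct and nonzero.
\end{proof}

We now describe the minimal Markov bases. For a nonzero run $w$, let $R_w$ be the space of runs that vanish on $\{e\in E\mid w(e)=0\}$, and let $\delta(w)=\dim R_w$.

\begin{proposition}\label{prop:count}
For a quadratic two-level design with $k$ runs, the minimal Markov bases are, up to the signs of the moves, the unions of one spanning tree on each fiber of total count two. The number of moves is
\[
\sum_{w\in V^*\setminus\{0\}}\frac{k}{2^{\delta(w)}}\bigl(2^{\delta(w)-1}-1\bigr).
\]
\end{proposition}
\begin{proof}
Only swaps act on the fibers of total count two, and each nontrivial swap is a single edge in one such fiber. So every Markov basis contains a spanning tree on each of them. These trees generate all swaps, and hence form a Markov basis.

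The fiber of $\{c,c\}$ has one element. For $w\neq0$, the fiber of $\{c,c+w\}$ consists of the pairs $\{c+u,c+u+w\}$ with $u\in R_w$. Thus $w$ accounts for $k/2^{\delta(w)}$ fibers, each with $2^{\delta(w)-1}$ elements.
\end{proof}

\subsection{Examples}
\begin{enumerate}
\item In the $2^{p-1}$ design of resolution $p$, a nonzero run with $2l$ factors at level $-1$ has $\delta=2l-1$. For $p=4,5,6$, Proposition \ref{prop:count} gives $3$, $30$ and $195$ moves, in agreement with \cite{Aoki}.

\item The $2^{7-3}$ design $ABDE=ACDF=BCDG=I$ of the wave-soldering experiment in \cite{AHO} has all seven nonzero patterns. By Corollary \ref{cor:eighth} and Theorem \ref{thm:main}, it requires a move of degree at least four.

\item For $m\geq3$, let $Z_m$ be the double of the $2^{m-1}$ design of resolution $m$. It has $2m$ factors and $2^m$ runs. By Lemmas \ref{lem:nec} and \ref{lem:cone}, $Z_m$ is quadratic if and only if $m$ is even. For $m\geq4$ it has the saturated $2^{7-4}$ design, that is, the Fano matroid, as a slice. So it is neither graphic nor cographic.

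For instance, $Z_6$ is a $2^{12-6}_{\rm IV}$ design. It has $15$ runs with $\delta=3$ and one with $\delta=6$, and its other nonzero runs have $\delta=1$. A minimal Markov basis has $15\cdot8\cdot3+31=391$ moves.

\item Let $m$ be odd. Fixing one factor of $Z_m$ gives the cone over a design with at most one defining word. Hence all proper slices of $Z_m$ are quadratic. Every defining word of odd length in $Z_m$ has length at least $m$, so $Z_m$ has odd chains of length $m$ only. Thus no odd length $m\geq3$ can be omitted from condition (c). In particular, the $2^{10-5}_{\rm IV}$ design $Z_5$ is not quadratic, although no slice of it has $M(K_4)$ as a flat.
\end{enumerate}

\section{Discussion}\label{sec:disc}
Theorems \ref{thm:main} and \ref{thm:s} decide, for every regular design over a finite field, whether degree-$2$ moves connect all fibers of the main effect model. When they do, the Markov chain can be run without any algebraic computation. For two-level designs the result also covers models with interactions. As observed in \cite{AHO}, each interaction in the model can be treated as an additional factor, so it is enough to add its alias class to $E$.

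For the remaining two-level designs we have proved only the lower bound four on the degree, and the exact degree is not determined here. It would also be interesting to know which quadratic designs have a quadratic Gr\"obner basis, as the half fractions do by \cite{Ohsugi}, and how fast the chain based on swaps converges.

\end{document}
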